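\documentclass[twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\def\cC{\mathcal{C}}
\def\cK{\mathcal{K}}
\def\cV{\mathcal{V}}
\def\Cp{C_{\mathrm{p}}}
\def\Cr{C_{\mathrm{r}}}

\begin{document}

\title{The Cost of Robustness in Secure Network Coding with a Public Channel and its Application to Network Quantum Key Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An attacker inside a network can both read and falsify what is transmitted. We ask how much secrecy rate is lost when the receiver must decode under every such attack and all nodes share an authenticated public channel. Allowing arbitrary non-linear interactive codes on a known network, we express this capacity as a minimum of passive secrecy capacities of subnetworks. Thus the worst attack is to disable some links and then listen. The formula holds whenever the public channel is unlimited. It also holds at every public rate for attacks on links alone, and for occupied nodes that do not disconnect the other nodes. In particular, in a quantum key distribution network with ideal link keys and such an unlimited channel, Byzantine relays cost no more rate than curious ones, even with guaranteed delivery. When relays are authenticated only to their neighbors, they can cost an unbounded factor for suitable families of occupied sets.
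\end{abstract}

\section{Introduction}
A large communication network contains nodes that its users cannot trust. This difficulty is acute in quantum key distribution (QKD), where distant users must combine the keys of short links with the help of relays. An adversary, Eve, who occupies a relay learns its keys and decides what it sends. The sender, Alice, and the receiver, Bob, then need two properties. Secrecy means that Eve learns almost nothing about the message. Robustness means that Bob recovers it whatever Eve does.

For secrecy, Cai and Yeung \cite{CY} introduced secure network coding. For robustness, the paper \cite{Jaggi} constructed codes against injected errors, and the paper \cite{Yao} combined the two requirements. Hayashi and Cai \cite{HC} treated a linear network of rank $m_0$ in which Eve injects noise of rank $m_1$ and observes information of rank $m_2$. They achieved the rate $m_0-m_1-m_2$ with secrecy and robustness under active attacks. When a public channel is available for verification, they gave up robustness and achieved $m_0-m_2$. In their first QKD example with one occupied relay, these rates are $0$ and $2$. The comparison suggests a question. \emph{If we have the public channel and still insist on robustness, what is the best rate over all codes?}

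The answer is known for disjoint paths, where it is the subject of message transmission with public discussion \cite{FW,GGO,WS}. For QKD over disjoint paths, the paper \cite{RSV} shows how to detect manipulation. On general graphs, the paper \cite{TJBK} shows that Byzantine nodes are no worse than deleted nodes when short shared secrets exist and secrecy is not required. Recently, the paper \cite{SL} obtained secrecy and robustness at rate $d-2t$ against $t$ occupied nodes, without a public channel, in acyclic networks whose nodes are all $d$-vertex connected from the source.

However, on a general graph even the passive capacity is unknown. The cut bound can fail \cite{CHK}, and without a public channel the problem contains multiple-unicast network coding \cite{HHLK}. Hence we cannot assume that good codes are linear. The reduction of active attacks to passive attacks in \cite{HOKC}, and its version for key relay in \cite[Lemma 1]{KFT}, need linearity and concern secrecy alone. A non-linear code can leak more under an active attack \cite{HC2}.

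This paper answers the question in terms of passive capacities. Suppose that Eve disables a set of links and otherwise follows the code. The users lose those links, and they must keep the message secret from every position of Eve that could have disabled them. This attack gives an upper bound, and our main theorem achieves it in three cases. In the first, the public channel is unlimited. In the second, Eve can alter every link she reads, and the links she cannot alter connect all unoccupied nodes. In the third, she attacks links but occupies no node. The last two cases allow any public rate, including a vanishing one. Throughout, the network is known, and every node can use the public channel.

The main obstacle is that occupied nodes can bias their private randomness and lie together about the links between them. All their reports may then be consistent. A statistical test can notice such behavior, but robustness requires us to learn something about Eve's position each time the test fails. We show that a slight perturbation of the code makes this possible.

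Section \ref{S2} describes the model and proves this identification property. Section \ref{S3} derives the capacity formula. Section \ref{S4} shows that a vanishing public rate removes the term $m_1$ when Eve reads every link she can alter. Section \ref{S5} treats network QKD and shows that authentication between neighbors is not enough. Section \ref{S6} concludes the paper.

\section{Attacks and audits in finite-length setting}\label{S2}
Let $G=(V,E)$ be a finite multigraph without loops. Two nodes are Alice and Bob, and the others are relays. Each link $e$ is a noiseless one-way or two-way channel with total capacity $c_e>0$. Connectivity always ignores directions. Any node can also make an \emph{announcement} on the public channel. Everybody hears the same announcement and knows its sender. Logarithms have base 2, and strings are added bitwise.

A \emph{code} consists of a bounded number of successive transmissions of bit strings. The announcements made so far determine the schedule up to and including the next announcement, or to the end if there is none. The schedule gives the sender, the channel, and the length of each transmission. The nodes have independent finite random tapes, and Alice's tape contains the uniform message $M$. Each string is an arbitrary function of its sender's tape and of what the sender has received. Finally, Bob outputs $\hat M$.

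We write $\tau$ for the list of announcements and $x_e$ for the list of strings on link $e$. Also, $x_F=(x_e)_{e\in F}$, and $x_v$ is the corresponding list for the links at node $v$. The pair $\omega=(\tau,x_E)$ is called the \emph{record}. Let $\Omega$ be the set of all records whose lengths obey the schedule. For fixed $\tau$, the list $x_E$ ranges over a product set.

A \emph{position} of Eve is a triple $\theta=(S_\theta,F_\theta,J_\theta)$. Here $S_\theta$ is a set of relays, and each of $F_\theta,J_\theta\subset E$ contains all links that touch $S_\theta$. Nodes outside $S_\theta$ are called \emph{honest}. Eve hears $\tau$, reads the links in $F_\theta$, and chooses every string sent by $S_\theta$. She may also add a string to any transmission between honest nodes on a link in $J_\theta$. Her strategy may use her own randomness and everything she has seen so far. We denote her entire view by $Y_E$. Her position is fixed, and the code knows only a nonempty set $\Theta$ that contains it.

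When $S_\theta=\emptyset$, we have the wiretap and addition model of \cite{HC} with $E_E=F_\theta$ and $E_A=J_\theta$. In the \emph{node adversary model}, both $F_\theta$ and $J_\theta$ consist exactly of the links that touch $S_\theta$. In the \emph{passive attack}, all nodes follow the code and nothing is added. We denote the resulting distribution by $P$.

Let $U_\theta$ be Alice's component in $G-F_\theta$. It contains only honest nodes. Let $\bar F_\theta$ consist of $F_\theta$ and all links with an end outside $U_\theta$. Let $z_\theta$ consist of $\tau$ and the strings on those links of $\bar F_\theta$ that have an honest end. In a subnetwork, we restrict each position to the remaining links and compute these objects there. Table \ref{TB} collects the notation.

\begin{table}[t]
\caption{Notation for a position $\theta$}\label{TB}
\centering
\begin{tabular}{|c|l|}
\hline
$S_\theta$ & Occupied relays\\ \hline
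$F_\theta$ & Links that Eve reads\\ \hline
$J_\theta$ & Links that Eve can alter\\ \hline
$U_\theta$ & Nodes joined to Alice by unread links\\ \hline
$\bar F_\theta$ & $F_\theta$ and the links with an end outside $U_\theta$\\ \hline
$\cK_\theta$ & Distributions of the record that $\theta$ can explain\\ \hline
\end{tabular}
\end{table}

The following standard facts are shown in Appendix \ref{ApA}.

\begin{lemma}\label{L1}
Every code has the following properties.

(i) Let $F$ contain all links between a node set $U$ and its complement. Under $P$, the tapes inside $U$ are conditionally independent of those outside $U$, given $(\tau,x_F)$. In particular,
\begin{align}
H(M|\tau,x_{\bar F_\theta})=H(M|\tau,x_{F_\theta}).\label{E1}
\end{align}

(ii) Condition on the event that Eve adds no nonzero string and that $z_\theta$ has a given value. The conditional distribution of the honest tapes is the same for all strategies under which this event has positive probability.

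(iii) The distribution of an honest node's next announcement, given the earlier announcements and the strings it has sent and received, does not depend on Eve's strategy.
\end{lemma}

Now, consider an experiment in which Eve reads $\bar F_\theta$ and controls $S_\theta$, but adds nothing. After the last transmission, she rewrites the strings on the links with both ends in $S_\theta$, using her view and her randomness. Let $\cK_\theta$ be the set of all distributions of the resulting record. It is the convex hull of the distributions of finitely many deterministic strategies, so it is compact and convex.

\begin{theorem}\label{T1}
Let $\cC$ be a nonempty set of positions. Assume that $P(\omega)>0$ for all $\omega\in\Omega$, that relays without links make no announcements, and that no link belongs to $\bar F_\theta$ for all $\theta\in\cC$. Then
\begin{align}
\bigcap_{\theta\in\cC}\cK_\theta=\{P\}.\label{E2}
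\end{align}
\end{theorem}

\begin{proof}
Clearly, $P$ lies in the intersection. Let $Q$ be any element of it, and put $w=Q/P$.

Let $\phi_v(\tau,x_v)$ be the probability that node $v$ produces its outgoing strings in $\omega$ when it is fed its incoming strings in $\omega$. A record occurs exactly when every participant produces its own part in this sense. Hence $P=\prod_v\phi_v$, and for each $\theta\in\cC$,
\begin{align*}
Q(\omega)=g_\theta(\tau,x_{\bar F_\theta})\prod_{v\notin S_\theta}\phi_v(\tau,x_v),
\end{align*}
where $g_\theta$ is the corresponding probability for Eve. So $w=g_\theta/\prod_{v\in S_\theta}\phi_v$ depends only on $(\tau,x_{\bar F_\theta})$. Every link $e$ lies outside some $\bar F_\theta$, so changing $x_e$ alone never changes $w$. Since $x_E$ ranges over a product set, $w$ depends only on $\tau$.

Next, we show by backward induction that $w$ is constant on the extensions of each prefix $\sigma$ of $\tau$. This is trivial when $\sigma$ is complete. Otherwise, assume that $w$ equals a constant $w_m$ on the extensions of $\sigma m$, for each value $m$ of the next announcement. Let $v$ be its sender. Then $v$ is honest in some position of $\cC$. Indeed, Alice and Bob are always honest, while a relay that announces has a link, and this link lies outside some $\bar F_\theta$.

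Fix any value $h$ of the earlier strings on the links at $v$. By Lemma \ref{L1}(iii) for that position, $Q(\sigma,h,m)=Q(\sigma,h)P(m|\sigma,h)$. Thus
\begin{align*}
w_m=\frac{Q(\sigma,h,m)}{P(\sigma,h,m)}=\frac{Q(\sigma,h)}{P(\sigma,h)},
\end{align*}
which does not depend on $m$. Therefore $w$ is constant, and $Q=P$.
\end{proof}

To use Theorem \ref{T1}, we must collect a record so that Eve fixes her report before she sees the honest reports. For this purpose, we run the following \emph{audit} after an execution of the code. Consider strings with one slot for each node, where the slot of $v$ is as long as $x_v$. Let $\iota_v(x_v)$ have $x_v$ in that slot and zeros elsewhere. Nodes without links take no part.
\begin{enumerate}
\item A fresh uniform string $r_e$ of this form is sent over each link $e$.
\item Each node $v$ other than Alice announces $y_v=\iota_v(x_v)+\sum_{e\ni v}r_e$, using its own versions of these strings.
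\item Alice announces her $y_v$. Then both ends of each link $e$ announce $r_e$.
\item Everybody makes three checks, stopping at the first failure. If the ends of a link announce different $r_e$, that link is \emph{blamed}. If $y_v+\sum_{e\ni v}r_e$ is nonzero outside the slot of $v$, the first link at $v$ is blamed. Otherwise this slot is the \emph{report} of $v$, and a link is blamed if its ends report different $x_e$. If nothing is blamed, $\tau$ and the reports form the \emph{audited record}.
\end{enumerate}

The next lemma is shown in Appendix \ref{ApB}. Here and in the proof of Theorem \ref{T2}, distances are $\ell_1$ distances.

\begin{lemma}\label{L2}
Fix a position $\theta$ and a strategy for an execution and its audit. Any blamed link belongs to $J_\theta$. Further, there is a random variable $\omega^*\in\Omega\cup\{\bot\}$ with the following properties.

(i) It equals $\bot$ exactly when Eve adds a nonzero string during the execution. Otherwise, it contains the true value of $z_\theta$.

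(ii) If nothing is blamed, it equals the audited record.

(iii) Its distribution $Q$ is within $2Q(\bot)$ of $\cK_\theta$.
\end{lemma}

\section{Asymptotic setting with a public channel}\label{S3}
Fix a public rate $\rho\in[0,\infty]$. An $(n,R,\epsilon)$ code has a message of $\lceil nR\rceil$ bits. For every $\tau$, it sends at most $nc_e$ bits on each link $e$ and announces at most $n(\rho+\epsilon)$ bits. Thus $\rho=0$ still permits announcements at a vanishing rate.

The rate $R$ is \emph{passively achievable} if, for all $\epsilon>0$ and all large $n$, some $(n,R,\epsilon)$ code satisfies
\begin{align*}
\Pr\{\hat M\ne M\}\le\epsilon,\quad I(M;\tau,x_{F_\theta})\le\epsilon n
\end{align*}
under the passive attack for all $\theta\in\Theta$. It is \emph{robustly achievable} if instead
\begin{align*}
\Pr\{\hat M\ne M\}\le\epsilon,\quad I(M;Y_E)\le\epsilon
\end{align*}
for all $\theta\in\Theta$ and all strategies. We denote the suprema of these rates by $\Cp(G,\Theta)$ and $\Cr(G,\Theta)$. Both depend on $\rho$, and $\Cr\le\Cp$. If $U$ contains Alice but not Bob, Lemma \ref{L1}(i) and Fano's inequality give the usual cut bound
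\begin{align}
\Cp(G,\Theta)\le\sum_{e\in\partial U\setminus F_\theta}c_e\qquad(\theta\in\Theta),\label{E3}
\end{align}
where $\partial U$ is the set of links with exactly one end in $U$.

For nonempty $\cC\subset\Theta$, define
\begin{align}
G_\cC=G-\bigcap_{\theta\in\cC}J_\theta,\qquad
G'_\cC=G_\cC-\bigcap_{\theta\in\cC}\bar F_\theta,\label{E4}
\end{align}
where $\bar F_\theta$ is computed in $G_\cC$. The second deletion changes no $U_\theta$ with $\theta\in\cC$. Hence $G'_\cC$ satisfies the last assumption of Theorem \ref{T1}.

\begin{theorem}\label{T2}
For all $G$, $\Theta$, and $\rho$,
\begin{align}
\min_{\cC}\Cp(G'_\cC,\cC)\le\Cr(G,\Theta)\le\min_{\cC}\Cp(G_\cC,\cC),\label{E5}
\end{align}
where $\cC$ ranges over the nonempty subsets of $\Theta$. Moreover,
\begin{align}
\Cr(G,\Theta)=\min_{\cC}\Cp(G_\cC,\cC)\label{E6}
\end{align}
under any one of the following conditions.
\begin{description}
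\item[(A1)] $\rho=\infty$.
\item[(A2)] For every $\theta$, we have $F_\theta\subset J_\theta$, and the links outside $J_\theta$ connect all honest nodes.
\item[(A3)] For every $\theta$, we have $S_\theta=\emptyset$.
\end{description}
\end{theorem}

For example, (A2) holds in the node adversary model with at most $t$ occupied relays in a $(t+1)$-connected graph.

The proof needs a form of privacy amplification that uses few public bits. We take it from the following known result.

\begin{proposition}[{\cite[Theorem 6.17]{Vadhan}}]\label{P1}
Let $h\le a$, $\xi>0$, and $\ell\le h-2\log(1/\xi)-O(1)$. There is a map $f:\{0,1\}^a\times\{0,1\}^d\to\{0,1\}^\ell$ with $d\le\log a+2\log(1/\xi)+O(1)$ and the following property. If $\max_u\Pr\{W=u\}\le2^{-h}$ and $\Sigma$ is uniform and independent of $W$, then $(f(W,\Sigma),\Sigma)$ is within $\xi$ of uniform in total variation.
\end{proposition}

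Appendix \ref{ApC} deduces the next lemma.

\begin{lemma}\label{L3}
Consider a protocol in which Alice's tape determines a string $W$ of $O(n)$ bits and Bob estimates it. Assume that, for each attack in some nonempty class, Bob's error probability is at most $n^{-2}$, and Eve's view is a function of a variable $\cV$ with
\begin{align*}
\Pr\{\Pr(W|\cV)>2^{-h}\}\le n^{-2}.
\end{align*}
Then, with $O(\log n)$ more announced bits, Alice can send a uniform message of any length $\ell\le h-5\log n$. The error probability and $I(M;Y_E)$ tend to zero as $n\to\infty$, uniformly over the class.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T2}]
\mbox{}\par
\noindent\textbf{Step (1): Upper bound.}
Take a robust code and a set $\cC$, and put $D=\bigcap_{\theta\in\cC}J_\theta$. We define a code on $G_\cC$ by omitting each transmission on $D$. Its receiver draws a fresh uniform string instead.

Eve can produce this behavior from any $\theta\in\cC$. She runs the new code at her nodes and sends fresh uniform strings on $D$. On the links of $D$ between honest nodes, she adds fresh uniform strings. Then $(M,\hat M,\tau,x_{F_\theta\setminus D})$ has the same distribution as in the new code under the passive attack. Hence the new code is reliable and secret against $\cC$, which proves the upper bound in \eqref{E5}.

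\smallskip
\noindent\textbf{Step (2): Perturbation of the passive codes.}
Let $0<R<\min_\cC\Cp(G'_\cC,\cC)$ and $0<\epsilon<1/30$. Choose a large $n_0$ such that $n_0$ and $k=\lceil n_0R\rceil$ are at least $1/\epsilon$. For each $\cC$, take an $(n_0,R,\epsilon)$ code on $G'_\cC$ whose passive error probability is at most $\epsilon/2$ and whose leakage to each $\theta\in\cC$ is at most $\epsilon k/2$.

We modify this code twice. First, Alice simulates every relay without links. Second, each node independently decides, with probability $\epsilon/(2|V|)$, to send fresh uniform strings throughout the execution. We call the result $\Phi_\cC$ and its passive distribution $P_\cC$. Every record now has positive probability. With probability at least $1-\epsilon/2$, no node makes this decision. Conditioning on that event and then using \eqref{E1}, we obtain
\begin{align}
P_\cC\{\hat M\ne M\}\le\epsilon,\quad H(M|z_\theta)\ge(1-\epsilon)k\label{E7}
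\end{align}
for all $\theta\in\cC$.

Theorem \ref{T1} applies to $\Phi_\cC$. By compactness, there is $\delta\in(0,\epsilon]$ such that, for each $\cC$, every real vector within $3\delta$ of all $\cK_\theta$ with $\theta\in\cC$ is within $\epsilon$ of $P_\cC$. Let $b$ bound the number of bits that an audit of any $\Phi_\cC$ sends on any link or on the public channel. Choose $\gamma\in(0,\epsilon]$ with
\begin{align}
2\gamma b\le\epsilon n_0\min\{1,\min_ec_e\}.\label{E8}
\end{align}
All these quantities stay fixed as $n\to\infty$.

\smallskip
\noindent\textbf{Step (3): Code construction.}
Put
\begin{align*}
L=\Big\lceil\frac{|\Theta|}{\epsilon}\Big\rceil,\quad
N=\Big\lfloor\frac{n}{(1+\epsilon)n_0L}\Big\rfloor,\quad T=LN.
\end{align*}
Alice draws $W=(W_1,\ldots,W_T)$, whose entries are independent uniform $k$-bit strings. The nodes keep a public list $\cC$, which starts as $\Theta$. There are $L$ phases, each with $N$ runs. In run $i$, the nodes execute $\Phi_\cC$ with message $W_i$ and fresh tapes, and Bob obtains $\hat W_i$. Then Alice announces an independent bit $a_i$, which is $1$ with probability $\gamma$. If $a_i=1$, the run is audited on $G'_\cC$.

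The list is updated at the end of each phase. If a link was blamed, let $e$ be the first such link, and remove every $\theta$ with $e\notin J_\theta$. By \eqref{E4}, at least one position is removed. Otherwise, let $\hat Q(\omega)$ be the number of audited records equal to $\omega$ in this phase, divided by $\gamma N$. Remove every $\theta$ for which $\hat Q$ is farther than $3\delta$ from $\cK_\theta$. A phase is \emph{accepted} if no position is to be removed. An update that would empty the list is not carried out.

Finally, Alice helps Bob to correct his errors. At most $2^T2^{16\epsilon kT}\le2^{17\epsilon kT}$ sequences differ from a given one in at most $16\epsilon T$ entries. So a greedy coloring with $2^{\lceil17\epsilon kT\rceil}$ colors distinguishes any two sequences that are this close. Alice announces the color $s(W)$. Then Bob recovers $W$ whenever at most $8\epsilon T$ of the $\hat W_i$ are wrong.

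The protocol stops if more than $2\gamma T$ audits are called. This event has probability $e^{-\Omega(n)}$, and stopping only truncates Eve's view. We therefore ignore this rule in Steps (4) and (5).

\smallskip
\noindent\textbf{Step (4): Analysis of a phase.}
Let $\theta$ be the true position. By conditioning on Eve's randomness, we may assume that her strategy is deterministic. All bounds below are uniform in this strategy.

Consider a phase that starts with $\theta\in\cC$. For each run $i$, let $\omega_i^*$ be the variable of Lemma \ref{L2} that would result if the run were audited. Let $Q_i$ be its distribution given the entire history before the run. The bit $a_i$ is independent of this history and of $\omega_i^*$. With $\mathbf 1_\omega$ denoting a point mass, define
\begin{align*}
\bar Q=\frac1N\sum_iQ_i,\quad
\tilde Q=\frac1N\sum_i\mathbf 1_{\omega_i^*},\quad
Q^\circ=\frac1{\gamma N}\sum_ia_i\mathbf 1_{\omega_i^*},
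\end{align*}
where the sums are over the phase. Each coordinate of $\tilde Q-\bar Q$ and of $Q^\circ-\bar Q$ is an average of bounded martingale differences. By Azuma's inequality,
\begin{align}
\|\tilde Q-\bar Q\|_1\le\delta,\qquad\|Q^\circ-\bar Q\|_1\le\delta\label{E9}
\end{align}
except with probability $e^{-\Omega(n)}$.

Assume \eqref{E9}. If a link is blamed, it belongs to $J_\theta$, so $\theta$ stays on the list. Otherwise, Lemma \ref{L2}(ii) gives $\hat Q=Q^\circ$ and $Q^\circ(\bot)=0$. Then $\bar Q(\bot)\le\delta$, and Lemma \ref{L2}(iii) and convexity show that $\bar Q$ is within $2\delta$ of $\cK_\theta$. Hence $\hat Q$ is within $3\delta$ of $\cK_\theta$, and $\theta$ stays on the list again. If the phase is accepted, the choice of $\delta$ gives
\begin{align}
\|\tilde Q-P_\cC\|_1\le2\delta+\epsilon\le3\epsilon.\label{E10}
\end{align}
Therefore, except with probability $e^{-\Omega(n)}$, the true position is never removed, at most $|\Theta|$ phases are not accepted, and every accepted phase satisfies \eqref{E10}.

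\smallskip
\noindent\textbf{Step (5): Analysis of the whole protocol.}
Call a run \emph{clean} if $\theta$ is on the list, the run is not audited, and Eve adds no nonzero string in it. Let $\cV$ specify all $a_i$, which runs are clean, and the value $z_i$ of $z_\theta$ in each clean run. For every other run, let it also contain all honest randomness used in the run and its audit, including $W_i$. Then $\cV$ determines Eve's view before $s(W)$ is announced.

The part of $\cV$ before a run determines the list and Eve's strategy for that run. Hence fixing $\cV$ imposes a separate condition on the fresh randomness of each run. The pairs $(W_i,\hat W_i)$ are therefore independent given $\cV$. By Lemma \ref{L1}(ii), in a clean run the pair has the distribution of $(M,\hat M)$ under $P_\cC$ given $z_\theta=z_i$.

For a clean run, put
\begin{align*}
p_i=P_\cC\{\hat M\ne M|z_i\},\quad\lambda_i=1-H(M|z_\theta=z_i)/k.
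\end{align*}
For the other runs, put $p_i=\lambda_i=1$. As functions of $z_i$, both expressions take values in $[0,1]$, and by \eqref{E7} their means under $P_\cC$ are at most $\epsilon$. Give them the value $1$ at $\bot$. By \eqref{E10}, the unaudited runs of accepted phases contribute at most $4\epsilon T$ to each of $\sum_ip_i$ and $\sum_i\lambda_i$. The other phases contribute at most $|\Theta|N\le\epsilon T$, and the audited runs at most $2\gamma T\le2\epsilon T$. So
\begin{align}
\sum_ip_i\le7\epsilon T,\qquad\sum_i\lambda_i\le7\epsilon T\label{E11}
\end{align}
except with probability $e^{-\Omega(n)}$.

Fix a value of $\cV$ that satisfies \eqref{E11}. The number of wrong $\hat W_i$ is a sum of independent indicators, and its mean is at most $7\epsilon T$. Also,
\begin{align*}
-\log\Pr(W|\cV)=\sum_{i\text{ clean}}-\log P_\cC(W_i|z_i)
\end{align*}
is a sum of independent terms taking values in a fixed finite set. Its mean is at least $(1-7\epsilon)kT$. By Hoeffding's inequality, except with probability $e^{-\Omega(n)}$, Bob recovers $W$ and $\Pr(W|\cV)\le2^{-(1-8\epsilon)kT}$.

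By counting colors, the event $\Pr(s(W)|\cV)<2^{-18\epsilon kT-1}$ has probability at most $2^{-\epsilon kT}$. Thus
\begin{align*}
\Pr(W|\cV,s(W))\le2^{-(1-26\epsilon)kT+1}
\end{align*}
except with probability $e^{-\Omega(n)}$. Lemma \ref{L3} now gives secrecy and robustness at any rate below $(1-26\epsilon)R/(1+\epsilon)$.

By \eqref{E8}, link $e$ carries at most $(1+\epsilon)Tn_0c_e\le nc_e$ bits. The runs, audits, bits $a_i$, color, and Lemma \ref{L3} together use at most
\begin{align*}
n\big(\rho+3\epsilon+17\epsilon(R+1)\big)+O(\log n)
\end{align*}
announced bits. Since $\epsilon$ is arbitrary, the lower bound in \eqref{E5} follows.

\smallskip
\noindent\textbf{Step (6): Cases of equality.}
Under (A1), take a passive code on $G_\cC$ and announce all strings on $\bigcap_{\theta\in\cC}\bar F_\theta$ instead of sending them on the links. This gives a code on $G'_\cC$. By \eqref{E1}, the leakage to each $\theta\in\cC$ is unchanged. So the two bounds in \eqref{E5} agree.

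Under (A2), every $U_\theta$ computed in $G_\cC$ with $\theta\in\cC$ contains all honest nodes. Hence $\bar F_\theta\subset J_\theta$, and $G'_\cC=G_\cC$.

Under (A3), every $\cK_\theta$ equals $\{P\}$, so \eqref{E2} holds on any graph. Steps (2)--(5) then apply with $G_\cC$ in place of $G'_\cC$.
\end{proof}

\begin{remark}[Robustness can cost the whole rate]
Take two relays $p,g$ and four one-way links of capacity $1$, from Alice to $p$, from $p$ to Bob, and from $g$ to each of Alice and Bob. Eve occupies one of the relays in the node adversary model, so (A2) holds. Alice can encrypt with a key from $g$ and send the ciphertext through $p$. With \eqref{E3}, this gives $\Cp=1$ for every $\rho$.

In \eqref{E6}, the list containing both positions and the list containing only $g$ give the value $1$. For the list containing only $p$, Alice has no outgoing link. The message must then pass through the public channel, and the value is $\min\{1,\rho\}$. Hence $\Cr=\min\{1,\rho\}$.
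\end{remark}

\begin{remark}[Earlier methods]
Several parts of the construction are adapted from other work. Random audits are the cut-and-choose method, which is used to strengthen passively secure computation, e.g., in \cite{DOS}. Giving up a link whose ends disagree is dispute control \cite{BH,LV}. The paper \cite{KT} shrinks a list of possible Byzantine sets by testing empirical distributions. The masks in the audit follow \cite{Chaum}. The perturbation resembles the trembles of \cite{Selten}, and the use of positivity in Theorem \ref{T1} is familiar from Markov random fields \cite{Besag}. Lemma \ref{L3} follows the ideas of \cite{MW,CDS}. Our contribution is the identification property for arbitrary network codes and the capacity formula that it yields.
\end{remark}

\section{Application to fixed network codes}\label{S4}
Here we return to the networks of \cite{HC}. Let $G$ be acyclic with one-way links, where Alice has no incoming link and Bob has no outgoing link. In one use, link $e$ carries a symbol from an alphabet of size at most $2^{c_e}$, and each relay applies fixed deterministic functions. Let $X$ be Alice's input, $Y_B$ be Bob's output, and $Y_\theta$ be the symbols on $F_\theta$ under the passive attack.

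\begin{corollary}\label{C1}
Assume that $J_\theta\subset F_\theta$ for all $\theta\in\Theta$. Then, even when $\rho=0$,
\begin{align}
\Cr(G,\Theta)\ge\max_{P_X}\min_{\theta\in\Theta}H(Y_B|Y_\theta).\label{E12}
\end{align}
In particular, if the operations are linear over $\mathbb F_q$, the map $X\mapsto Y_B$ has rank $m_0$, and every map $X\mapsto Y_\theta$ has rank at most $m_2$, then $\Cr\ge(m_0-m_2)\log q$.
\end{corollary}

\begin{proof}
Fix $P_X$ and $\cC$. Let $D$ be the set of links missing from $G'_\cC$, and let $Y_D$ be their symbols. Take $\theta\in\cC$. Since $J_\theta\subset F_\theta$, the set $U_\theta$ is the same in $G$ and $G_\cC$, and $D$ is contained in the set $\bar F_\theta$ of $G$. A link of $\bar F_\theta\setminus F_\theta$ starts at a relay whose incoming links all belong to $\bar F_\theta$. By induction along the acyclic order, $Y_D$ is a function of $Y_\theta$.

Fix a sequence $d_1,\ldots,d_n$ in the support of $Y_D$ whose type is within $O(1/n)$ of the distribution of $Y_D$. Alice draws independent inputs $X_i$ from $P_{X|Y_D=d_i}$. The receivers of the missing links use the known values in $d_i$. So Bob obtains $W=Y_B^n$ without error on $G'_\cC$, and Alice knows $W$.

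The variable $-\log\Pr(W|Y_\theta^n)$ is a sum of bounded independent terms, with total mean $nH(Y_B|Y_\theta)+O(1)$. Hoeffding's inequality and Lemma \ref{L3} give $\Cp(G'_\cC,\cC)\ge\min_{\theta\in\cC}H(Y_B|Y_\theta)$. Now \eqref{E5} gives \eqref{E12}. In the linear case, take $X$ uniform and use $H(Y_B|Y_\theta)\ge H(Y_B)-H(Y_\theta)$.
\end{proof}

The assumption holds in the node adversary model. In the first QKD example of \cite{HC}, we have $m_0=4$ and $m_1=m_2=2$ for one occupied relay. So two symbols per use can be delivered with secrecy and robustness. This gain needs resources that the robust code of \cite{HC} does not use, namely knowledge of the network and the participation of the relays in public audits. Also, our leakage tends to zero, whereas theirs is exactly zero.

\section{Application to network quantum key distribution}\label{S5}
In network QKD, the ends of link $e$ hold $\lfloor nc_e\rfloor$ common key bits, and all communication is public and unlimited. We assume that the keys are uniform and independent. Eve knows the keys of the relays she occupies. We define the passive and robust capacities by the criteria of Section \ref{S3}, with these keys and all public communication as her view.

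\begin{corollary}\label{C2}
Consider any QKD network in which all nodes share an authenticated public channel, and any family of possible occupied sets of relays. The robust capacity equals the passive capacity.
\end{corollary}

\begin{proof}
First, consider two-way links in the node adversary model with $\rho=\infty$. Given a passive code on $G$, announce the strings on $\bigcap_{\theta\in\cC}J_\theta$ instead of sending them on the links. Every $\theta\in\cC$ reads these strings anyway. Hence $\Cp(G_\cC,\cC)\ge\Cp(G,\Theta)$, and Theorem \ref{T2} gives $\Cr=\Cp$.

Next, we use the simulations of \cite[Theorem 1]{KFT}. A passive QKD protocol becomes a passive code when a uniform key is sent over each link. Conversely, a robust code runs in the QKD network when each link transmission is encrypted with fresh key bits and announced. The ciphertexts between honest nodes are uniform and independent of the plaintexts, so Eve could generate them herself. On her own links she knows the keys. Thus each attack is equivalent to an attack on the code. Therefore the robust QKD capacity is at least the passive one, and the opposite inequality is trivial.
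\end{proof}

In practice, a relay may be authenticated only to its neighbors. In the \emph{local model}, we replace the public channel by unlimited two-way authenticated channels between adjacent nodes and between Alice and Bob. Communication proceeds in a bounded number of synchronous rounds, and Eve hears all of it. Corollary \ref{C2} fails in this model.

\begin{theorem}\label{T3}
For each integer $s\ge2$, there are a QKD network and a family of $s$ occupied sets with the following properties. The passive capacity is $1$ in both models. The robust capacity is $1$ with the public channel and at most $1/s$ in the local model.
\end{theorem}

\begin{proof}
For $j=1,\ldots,s$, join a relay $a_j$ to Alice and to a relay $u$, and join a relay $b_j$ to Bob and to a relay $u'$. Also, join $u$ to $u'$. All capacities are $1$. The possible occupied sets are $S_i=\{a_j,b_j:j\ne i\}$.

Alice can send $s$ uniform additive shares of $M$ through the $a_j$. Then $u$ sends their sum to $u'$, which sends fresh additive shares through the $b_j$. Each hop is encrypted. Eve misses one share on each side, so the passive rate is $1$. The link $uu'$ shows that this is optimal. Corollary \ref{C2} then gives the robust capacity with the public channel.

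For the local model, we use a simulation argument in the style of \cite{FLM}. Take a robust code with an $\ell$-bit message, error probability at most $\epsilon$, and leakage at most $\epsilon$. Form a system with one copy of $u,u'$ and $s$ copies of the rest of the network. In copy $i$, only $a_i$ and $b_i$ are attached to $u$ and $u'$. The other relays of that copy hold unused keys for their missing links and hear zeros from the missing neighbors. All keys and tapes are independent, and copy $i$ has its own message $M_i$. Let $\Gamma$ be all communication in this system.

Eve can realize the system from $S_i$, with the real Alice, Bob, $a_i$, and $b_i$ as copy $i$. For $j\ne i$, her relay $a_j$ acts toward Alice as the $a_j$ of copy $i$, and toward $u$ as the $a_j$ of copy $j$. It uses its real key on each of these links. Her relays $b_j$ act likewise, and she simulates everything else. She then knows $\Gamma$ and all $M_j$ with $j\ne i$. Hence, for every $i$,
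\begin{align*}
\Pr\{\hat M_i\ne M_i\}\le\epsilon,\quad I(M_i;\Gamma,(M_j)_{j\ne i})\le\epsilon.
\end{align*}
The second inequality gives $H(M_1,\ldots,M_s|\Gamma)\ge s(\ell-\epsilon)$.

Let $K$ be the $n$-bit key of $uu'$. It is the only key shared between the side containing the copies of Alice and the side containing the copies of Bob. As in Lemma \ref{L1}(i), the two sides are independent given $(\Gamma,K)$. So Fano's inequality gives $H(M_1,\ldots,M_s|\Gamma,K)\le s(1+\epsilon\ell)$. Therefore $s(\ell-\epsilon)\le n+s(1+\epsilon\ell)$, and the rate is at most $1/s$.
\end{proof}

\section{Conclusion}\label{S6}
Under each of the conditions (A1)--(A3), we have expressed the secure and robust capacity with an authenticated public channel as a minimum of passive capacities. Disabling links accounts for the entire loss. In network QKD, the public channel can replace every link of an occupied relay, so there is no loss. This conclusion needs more than authentication between neighbors.

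The formula does not evaluate the passive capacities themselves, and the compactness argument gives no explicit block length. When $\rho$ is finite and neither (A2) nor (A3) holds, we have proved only the bounds \eqref{E5}. Whether \eqref{E6} holds there remains open.

\appendices
\section{Proof of Lemma \ref{L1}}\label{ApA}
Divide the participants into two groups. Fix the announcements and all strings that either group receives or reads from the other. We may also fix some strings inside each group. By induction on the transmissions, these values occur exactly when each group, fed the fixed strings of the other, produces its own fixed strings. This is the intersection of an event on the first group's randomness and an event on the second group's randomness. The first event does not depend on how the second group operates.

For (i), take the groups $U$ and $V\setminus U$. Conditioning on such an intersection preserves their independence. For \eqref{E1}, take $U=U_\theta$. Given $(\tau,x_{F_\theta})$, the remaining strings on $\bar F_\theta$ are functions of the tapes outside $U_\theta$, while $M$ is on Alice's tape.

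For (ii), take the honest nodes as the first group and Eve as the second, and fix $z_\theta$. The condition that she adds nothing is part of the second event. For (iii), take the announcing node as the first group and stop just before its announcement. In both cases, the conditional distribution of the first group's tapes is their original distribution conditioned on the first event.

\section{Proof of Lemma \ref{L2}}\label{ApB}
The ends of a link outside $J_\theta$ are honest and hold the same $r_e$ and $x_e$. Once the first check is passed, every honest node passes the second check and reports its true $x_v$. Hence a blamed link belongs to $J_\theta$.

If Eve adds a nonzero string during the execution, put $\omega^*=\bot$. Then two honest nodes hold different versions of some $x_e$, so some link is blamed. Otherwise, consider
\begin{align*}
y^*=\sum_{v\in S_\theta}y_v+\sum_{e\in\partial S_\theta}r_e,
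\end{align*}
where $r_e$ is the value held by the honest end, and $y_v=0$ for a node without links. Let $\omega^*$ contain the true $\tau$ and the true strings on the links with an honest end. For a link with both ends in $S_\theta$, read its string from $y^*$, in the slot of its first end in a fixed order. This gives (i).

If nothing is blamed, the announced masks on the links inside $S_\theta$ cancel in $\sum_{v\in S_\theta}(y_v+\sum_{e\ni v}r_e)$. The masks on $\partial S_\theta$ are the true ones. So this sum is $y^*$, and the slots of $y^*$ contain the reports of the occupied nodes. This gives (ii).

For (iii), choose a spanning tree of $U_\theta$ in $G-F_\theta$. Fix the tapes of the execution, Eve's randomness, and all honest masks outside this tree. Eve does not read the tree, so her actions in the first step of the audit are now fixed. The map from the masks on the tree to the announcements $y_v$ of the nodes of $U_\theta$ other than Alice is a bijection. Indeed, we can solve for the masks from the leaves toward Alice. Hence these announcements are jointly uniform and independent of everything we fixed.

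An honest node outside $U_\theta$ has all its links in $\bar F_\theta$. Therefore, after an execution with no addition, an adversary who reads $\bar F_\theta$ can simulate everything Eve sees in the first two steps of the audit. It draws the honest masks on $\bar F_\theta$ and the uniform announcements, and computes the rest. In particular, it can generate $y^*$ with the correct joint distribution with the execution.

Now define a strategy in the experiment for $\cK_\theta$. It follows Eve until she would add a nonzero string, and from then on it uses only zeros. If this never happens, it simulates $y^*$ and rewrites the links inside $S_\theta$ accordingly. Its distribution $Q'\in\cK_\theta$ satisfies $Q'\ge Q$ on $\Omega$. Thus $\|Q-Q'\|_1=2Q(\bot)$.

\section{Proof of Lemma \ref{L3}}\label{ApC}
Take $f$ from Proposition \ref{P1} with entropy parameter $h-1$ and $\xi=n^{-2}$. Its seed has $O(\log n)$ bits. In this appendix, distances are in total variation.

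First, consider the experiment in which Alice runs the protocol, then announces an independent uniform seed $\Sigma$, and sets $M'=f(W,\Sigma)$. For a value $v$ of $\cV$, let $\beta_v$ be the conditional probability that $\Pr(W|v)>2^{-h}$. If $\beta_v\le1/2$, the conditional distribution of $W$ is within $\beta_v$ of one whose probabilities are at most $2^{-h+1}$. If $\beta_v>1/2$, we use the trivial bound $2\beta_v$. After averaging, $(M',\Sigma,\cV)$ is within $3n^{-2}$ of the distribution in which $(M',\Sigma)$ is uniform and independent of $\cV$.

In the actual code, Alice takes her uniform message $M$ and draws $\Sigma$ privately. She draws her tape from its conditional distribution given $M'=M$ and $\Sigma$, choosing arbitrarily if this is undefined. She runs the protocol and announces $\Sigma$ at the end. Bob applies $f$ to his estimate of $W$.

Only the distribution of the pair of message and seed has changed. So the two experiments are within $3n^{-2}$ of each other, and the error probability is at most $4n^{-2}$. Also, the joint distribution of $M$ and Eve's view is within $\kappa=9n^{-2}$ of the product of its marginals. By continuity of entropy, $I(M;Y_E)\le\kappa\ell+h_2(\kappa)$ for large $n$, where $h_2$ is the binary entropy. This tends to zero because $\ell=O(n)$.

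\end{document}
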